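\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{{\bm x}}
\newcommand{\sn}{\sigma_{\rm noise}}

\begin{document}

\begin{center}
{\Large A Short Proof of the Loss Bound for the Randomized Straddle Algorithm}

\vspace{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Level set estimation (LSE) asks where an unknown function exceeds a threshold.
For this task, \citet{inatsu2024} introduced the randomized straddle algorithm and proved that its expected cumulative loss is at most $\sqrt{C_1t\gamma_t}$, where $\gamma_t$ is the maximum information gain and $C_1$ depends only on the noise variance.
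Their proof builds credible intervals at every level, inverts a distribution function, and then separates the random confidence parameter from the point that it selects.
In this note, we replace these steps with one identity: the posterior expected loss at a point is $1/\sqrt{2\pi}$ times the expected ratio of the acquisition function to the confidence parameter.
The confidence parameter then cancels, and only the usual sum of posterior standard deviations remains.
The proof takes a few lines and keeps the original assumptions.
It also improves $C_1$ to $C_1/(4\pi)$, which is the smallest constant valid under those assumptions.
\end{abstract}

\section{Introduction}
Many inspection tasks, such as locating the defective part of a material, amount to deciding where an unknown function lies above a threshold $\theta$.
This problem is called level set estimation (LSE).
When measurements are costly, it is common to model the function by a Gaussian process (GP) and to choose each measurement by maximizing an acquisition function (AF).

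The straddle AF of \citet{bryan2005} favors points that are both uncertain and close to the threshold, and a confidence parameter $\beta_t^{1/2}$ sets the balance between the two.
\citet{inatsu2024} showed that if $\beta_t$ is drawn from $\chi^2_2$, the chi-squared distribution with two degrees of freedom, then the expected cumulative misclassification loss is at most $\sqrt{C_1t\gamma_t}$ on finite and continuous domains alike.
This is their main result (their Theorem 4.1), and the purpose of this note is to prove it more simply.
Our starting point is that $\beta_t^{1/2}$ has density $ze^{-z^2/2}$, which becomes proportional to the normal density when divided by $z$.

\subsection{Related Work}
The analysis of GP algorithms through credible intervals and the maximum information gain goes back to \citet{srinivas2010}, and \citet{gotovos2013} brought it to LSE.
For maximization problems, \citet{takeno2023,takeno2025} analyzed a random confidence parameter by bounding every quantile of the maximum of the function and then applying inverse transform sampling.
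\citet{inatsu2024} adapted this quantile argument to LSE.
Theirs is the closest work to ours, and it contains the only earlier proof of the theorem that we know.
The same type of randomization was later applied to robustness measures by \citet{inatsu2025}.
Recently, \citet[Lemma 4.1]{zheng2026} used a direct comparison with a posterior sample path in place of the quantile argument.
That result concerns a different algorithm for maximization, and the subsequent analysis goes through moments of the confidence parameter.

Several ingredients of our proof are known.
The posterior expected loss is the normal linear loss integral of decision theory \citep{raiffa1961}, which also defines expected improvement \citep{jones1998}.
\citet[Lemma B.2]{inatsu2024} evaluate this integral, but use it only for the loss at the final iteration, and related scores for LSE are discussed by \citet[Appendix P]{nguyen2026}.
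The elementary bound \eqref{eq:greedy} on the AF is taken from \citet{inatsu2024}.
The bound \eqref{eq:gain} on the sum of posterior variances is due to \citet[Lemmas 5.3 and 5.4]{srinivas2010}, and we include its proof.
Finally, we pass from the cumulative loss to the final loss as \citet{inatsu2024} do, by showing that the latest estimate is the best one.
This is an instance of the classical fact that more data cannot increase the Bayes risk on average; see \citet{bect2019} for the GP setting.

\subsection{Contribution}
This note contributes the following:
\begin{itemize}
\item We prove the main theorem of \citet{inatsu2024} from an exact identity between the expected loss and the AF.
To our knowledge, this identity and its use to cancel $\beta_t$ are new.
The proof needs no credible interval, tail inequality, quantile function or moment of $\beta_t$.
\item We recover their bound for the final iteration from one linear identity in place of three lemmas.
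Their high-probability bound follows as well.
\item The expected loss bounds come out smaller by the factor $2\sqrt{\pi}\approx3.54$, and a simple example shows that the new constant is optimal.
\end{itemize}

\section{Preliminary}\label{sec:pre}
We work in the setting of \citet{inatsu2024}.
The domain $\X\subset\mathbb{R}^d$ is either finite or compact with positive volume, and $\nu$ denotes the uniform probability measure on $\X$.
The unknown function $f$ is drawn from $\mathcal{GP}(0,k)$, where $k$ is a positive-definite kernel with $k(\x,\x)\le1$ on $\X$.
For a given $\theta\in\mathbb{R}$, the targets are
\[
H^\ast=\{\x\in\X\mid f(\x)\ge\theta\},\qquad L^\ast=\X\setminus H^\ast .
\]
Iteration $t$ selects a point $\x_t$ and returns $y_t=f(\x_t)+\varepsilon_t$, where $\varepsilon_t\sim\mathcal{N}(0,\sn^2)$ and $\sn^2>0$.
We write $(u)_+=\max\{u,0\}$.

\paragraph{Gaussian Process Model}
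Let $D_t=((\x_j,y_j))_{j=1}^t$ be the data after $t$ iterations, and let $\E_t[\cdot]=\E[\cdot\mid D_{t-1}]$.
Given $D_t$, the value $f(\x)$ is normal with mean and variance
\begin{equation}\label{eq:post}
\begin{split}
\mu_t(\x)&={\bm k}_t(\x)^\top({\bm K}_t+\sn^2{\bm I}_t)^{-1}{\bm y}_t,\\
\sigma_t^2(\x)&=k(\x,\x)-{\bm k}_t(\x)^\top({\bm K}_t+\sn^2{\bm I}_t)^{-1}{\bm k}_t(\x),
\end{split}
\end{equation}
where ${\bm k}_t(\x)=(k(\x,\x_j))_{j\le t}$, ${\bm K}_t=(k(\x_i,\x_j))_{i,j\le t}$ and ${\bm y}_t=(y_j)_{j\le t}$ \citep{rasmussen2006}.
For $t=0$, these formulas read $\mu_0(\x)=0$ and $\sigma_0^2(\x)=k(\x,\x)$.
In particular, $0\le\sigma_t^2(\x)\le1$ for all $t$.

\section{Randomized Straddle Algorithm}\label{sec:alg}
This section recalls the two components of the algorithm of \citet{inatsu2024}, which we leave unchanged.

\subsection{Level Set Estimation}
\begin{definition}[Estimated Sets]
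The estimates of $H^\ast$ and $L^\ast$ at iteration $t\ge1$ are
\[
H_t=\{\x\in\X\mid\mu_{t-1}(\x)\ge\theta\},\qquad L_t=\X\setminus H_t .
\]
\end{definition}
We encode them by the sign $s_t(\x)$, equal to $1$ on $H_t$ and to $-1$ on $L_t$.
Thus
\begin{equation}\label{eq:sign}
s_t(\x)\,(\mu_{t-1}(\x)-\theta)=|\mu_{t-1}(\x)-\theta| .
\end{equation}

\subsection{Acquisition Function}
\begin{definition}[Randomized Straddle]
Let $\beta_1,\beta_2,\ldots$ follow $\chi^2_2$, with $f,\varepsilon_1,\beta_1,\varepsilon_2,\beta_2,\ldots$ mutually independent.
The point $\x_t$ is a maximizer over $\X$ of
\begin{equation}\label{eq:af}
a_{t-1}(\x)=\bigl(\beta_t^{1/2}\sigma_{t-1}(\x)-|\mu_{t-1}(\x)-\theta|\bigr)_+ .
\end{equation}
\end{definition}
The original paper writes \eqref{eq:af} in the equivalent form $\max\{\min\{{\rm ucb}-\theta,\theta-{\rm lcb}\},0\}$, where ${\rm ucb}$ and ${\rm lcb}$ are $\mu_{t-1}(\x)\pm\beta_t^{1/2}\sigma_{t-1}(\x)$.
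As is implicit there, $f$ is jointly measurable and a maximizer is selected measurably.
Ties may be broken by a fixed rule or by independent randomization.
The definition immediately gives
\begin{equation}\label{eq:greedy}
a_{t-1}(\x)\le a_{t-1}(\x_t)\le\beta_t^{1/2}\sigma_{t-1}(\x_t)\qquad\text{for all }\x\in\X .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
This section states the results, and Appendix \ref{app:proofs} proves them.
The loss $l_t(\x)$ is $|f(\x)-\theta|$ if $(H_t,L_t)$ misclassifies $\x$, and is $0$ otherwise.
This loss, its average and the cumulative loss are therefore
\begin{equation}\label{eq:loss}
l_t(\x)=\bigl(s_t(\x)(\theta-f(\x))\bigr)_+,\qquad
r_t=\int_\X l_t(\x)\,\nu({\rm d}\x),\qquad
R_t=\sum_{i=1}^t r_i .
\end{equation}
The maximum information gain is
\[
\gamma_t=\frac12\sup_{\tilde{\x}_1,\ldots,\tilde{\x}_t\in\X}\log\det({\bm I}_t+\sn^{-2}\tilde{\bm K}_t),
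\qquad \tilde{\bm K}_t=(k(\tilde{\x}_i,\tilde{\x}_j))_{i,j\le t},
\]
where points may be repeated.
The constant $C_1$ of \citet{inatsu2024} and our constant $C_0$ are
\[
C_1=\frac{4}{\log(1+\sn^{-2})},\qquad C_0=\frac{C_1}{4\pi}=\frac{1}{\pi\log(1+\sn^{-2})} .
\]
The main theorem is as follows.

\begin{theorem}\label{thm:main}
In the setting of Sections \ref{sec:pre} and \ref{sec:alg}, for every $t\ge1$,
\[
\E[R_t]\le\sqrt{C_0t\gamma_t},
\]
where the expectation is over $f$, the noise and the randomness of the algorithm.
\end{theorem}

Theorem \ref{thm:main} has two consequences.

\begin{theorem}\label{thm:last}
In the same setting, $\E[r_t]\le\sqrt{C_0\gamma_t/t}$ for every $t\ge1$.
\end{theorem}

\begin{theorem}\label{thm:prob}
In the same setting, fix $t\ge1$ and $\delta\in(0,1)$.
With probability at least $1-\delta$, we have both
\[
R_t\le\delta^{-1}\sqrt{4C_0t\gamma_t}\qquad\text{and}\qquad r_t\le\delta^{-1}\sqrt{4C_0\gamma_t/t}.
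\]
\end{theorem}

Since $4C_0<C_1$, these results imply Theorems 4.1, 4.2 and 4.3 of \citet{inatsu2024}, respectively, for both finite and infinite $\X$.

Apart from the standard bound on the sum of posterior variances, the proof of Theorem \ref{thm:main} consists of the line
\begin{equation}\label{eq:key}
\sqrt{2\pi}\;\E_t[l_t(\x)]=\E_t\!\left[\frac{a_{t-1}(\x)}{\beta_t^{1/2}}\right]\le\E_t[\sigma_{t-1}(\x_t)] .
\end{equation}
The two sides of the equality are the same integral, and the inequality is \eqref{eq:greedy}.

The original proof instead establishes $\E_t[l_t(\x)]\le\E_t[a_{t-1}(\x_t)]$.
To do so, it derives a credible interval of each level $1-\delta$ from a Gaussian tail bound, compares the loss with the AF case by case, takes the generalized inverse of the distribution function of the loss, and makes $\delta$ uniformly random.
This leaves the products $\beta_t^{1/2}\sigma_{t-1}(\x_t)$.
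Their factors are dependent, because $\beta_t$ is used to choose $\x_t$, so they are then separated by the Cauchy--Schwarz and H\"older inequalities.
In \eqref{eq:key}, dividing by $\beta_t^{1/2}$ makes the first step an equality and removes the need for the separation.

Finally, the constant $C_0$ in Theorems \ref{thm:main} and \ref{thm:last} cannot be lowered for any $t$ or any noise variance.
This follows by letting $n\to\infty$ in the next statement.

\begin{theorem}\label{thm:sharp}
Let $|\X|=n\ge t$ and $\theta=0$, and let $k(\x,\x')$ be $1$ if $\x=\x'$ and $0$ otherwise.
Then
\[
\E[R_t]\ge\Bigl(1-\frac{t-1}{n}\Bigr)\sqrt{C_0t\gamma_t},\qquad
\E[r_t]\ge\Bigl(1-\frac{t-1}{n}\Bigr)\sqrt{C_0\gamma_t/t}.
\]
\end{theorem}

\section{Conclusion}
We derived the loss bound for the randomized straddle algorithm from the identity in \eqref{eq:key}, and obtained the optimal constant at no extra cost.
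The identity also explains the choice of $\chi^2_2$: weighting the law of $\beta_t^{1/2}$ by $\beta_t^{-1/2}$ gives a multiple of the normal density on the positive half-line, which is the only part of that density that contributes to the loss.

The results have three limitations.
First, the optimality in Theorem \ref{thm:sharp} is over all kernels and domains, and it does not exclude a faster rate for a fixed kernel and domain.
Second, Theorem \ref{thm:prob} retains the original factor $\delta^{-1}$.
Third, we have not treated the extension to the max-value loss in Appendix A of \citet{inatsu2024}, which uses modified algorithms.

\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Fix $i\ge1$ and $\x\in\X$, and write $m=|\mu_{i-1}(\x)-\theta|$ and $\sigma=\sigma_{i-1}(\x)$.
Given $D_{i-1}$, the variable $s_i(\x)(\theta-f(\x))$ follows $\mathcal{N}(-m,\sigma^2)$ by \eqref{eq:sign}.
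The variable $\beta_i^{1/2}$ is independent of $D_{i-1}$ and has density $ze^{-z^2/2}$ on $(0,\infty)$.
Since $(z\sigma-m)_+=0$ for $z\le0$, equations \eqref{eq:loss}, \eqref{eq:af} and \eqref{eq:greedy} give, in this order,
\begin{equation}\label{eq:step}
\sqrt{2\pi}\;\E_i[l_i(\x)]
=\int_0^\infty\frac{(z\sigma-m)_+}{z}\;ze^{-z^2/2}\,{\rm d}z
=\E_i\!\left[\frac{a_{i-1}(\x)}{\beta_i^{1/2}}\right]
\le\E_i[\sigma_{i-1}(\x_i)] .
\end{equation}

The rest is the standard summation of \citet{srinivas2010}.
By \eqref{eq:post}, the Schur complement of the leading $(i-1)\times(i-1)$ block of ${\bm I}_i+\sn^{-2}{\bm K}_i$ is $1+\sn^{-2}\sigma_{i-1}^2(\x_i)$.
By concavity, $u\log(1+\sn^{-2})\le\log(1+\sn^{-2}u)$ for $u\in[0,1]$.
Hence
\begin{equation}\label{eq:gain}
\begin{split}
\log(1+\sn^{-2})\sum_{i=1}^t\sigma_{i-1}^2(\x_i)
&\le\sum_{i=1}^t\log\bigl(1+\sn^{-2}\sigma_{i-1}^2(\x_i)\bigr)\\
&=\log\det({\bm I}_t+\sn^{-2}{\bm K}_t)\le2\gamma_t .
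\end{split}
\end{equation}
Now take expectations in \eqref{eq:step}, average over $\x$ by Tonelli's theorem, and sum over $i$.
The Cauchy--Schwarz inequality and \eqref{eq:gain} yield
\[
\E[R_t]\le\frac{1}{\sqrt{2\pi}}\,\E\!\left[\sum_{i=1}^t\sigma_{i-1}(\x_i)\right]
\le\frac{1}{\sqrt{2\pi}}\sqrt{\frac{2t\gamma_t}{\log(1+\sn^{-2})}}
=\sqrt{C_0t\gamma_t}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:last}}
\begin{proof}
Since $2(u)_+=|u|+u$, we have $2l_i(\x)=|f(\x)-\theta|-s_i(\x)(f(\x)-\theta)$.
For $i\le t$, both $s_i$ and $s_t$ are determined by $D_{t-1}$, so \eqref{eq:sign} gives
\[
2\,\E_t[l_i(\x)-l_t(\x)]=|\mu_{t-1}(\x)-\theta|-s_i(\x)(\mu_{t-1}(\x)-\theta)\ge0 .
\]
Taking expectations and averaging over $\x$, we get $\E[r_t]\le\E[r_i]$.
Thus $t\,\E[r_t]\le\E[R_t]$, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:prob}}
\begin{proof}
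The two right-hand sides are $2/\delta$ times the bounds in Theorems \ref{thm:main} and \ref{thm:last}.
By Markov's inequality, each is exceeded with probability at most $\delta/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Hadamard's inequality gives $\det({\bm I}_t+\sn^{-2}\tilde{\bm K}_t)\le(1+\sn^{-2})^t$, with equality for $t$ distinct points.
Hence $C_0\gamma_t=t/(2\pi)$.
At the start of iteration $i\le t$, at least $n-t+1$ points have not been observed.
At each such point $\x$, the posterior of $f(\x)$ is still $\mathcal{N}(0,1)$, so $\E_i[l_i(\x)]=1/\sqrt{2\pi}$.
Therefore
\[
\E[r_i]\ge\frac{n-t+1}{n\sqrt{2\pi}}=\Bigl(1-\frac{t-1}{n}\Bigr)\sqrt{C_0\gamma_t/t}\qquad(1\le i\le t).
\]
Summing over $i$ gives the first claim, and $i=t$ gives the second.
\end{proof}

\end{document}
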